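\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the PAC-Bayesian Certificates\\ for Quadratic Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic trajectory costs are unbounded and their fluctuations depend on the controller,
which puts them outside the classical PAC-Bayes bounds. Herceg (2026) certified such costs
under Gaussian disturbances and obtained a computable bound for the posterior mean response.
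That proof rests on the PAC-Bayes-Chernoff theorem of Casado et al. We prove the certificate
from first principles, without that theorem. We divide the generalization gap of each response
by its standard deviation, keep the positive part, and linearize its square with an auxiliary
Gaussian variable. No Cram\'er transform, tail bound or optimization over a Chernoff parameter
is needed. The hypotheses are unchanged, and the term $\log n$ in the bound improves to
$\log(1+\sqrt n/2)$. A separate argument of a few lines proves the PAC-Bayes-Chernoff theorem
itself, and hence the exact and posterior-localized certificates.
\end{abstract}

\section{Introduction}

A controller fitted to a few disturbance trajectories may do much worse on the next one.
PAC-Bayes theory bounds this degradation, on average over a learned distribution $\rho$ of
controllers, in terms of the divergence of $\rho$ from a prior $\pi$. For linear systems with
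quadratic cost there are two obstacles. The upper tail of the cost is heavier than Gaussian,
and its variance is unbounded over the feasible controllers.

\citet{herceg} overcame both for Gaussian disturbances, working in the coordinates of System
Level Synthesis (SLS). The final result of that paper, its Proposition~8, bounds the population
cost of the posterior mean $\mu_\rho$ by quantities computable from $n$ trajectories. In notation
recalled below, with high probability and for all $\rho$ at once,
\begin{equation}
L(\mu_\rho)\le \widehat L_S(\mu_\rho)
+2\sqrt{\frac{\widehat C_\rho\bigl(\KL(\rho\|\pi)+\log(n/\delta_{\rm PB})\bigr)}{n-1}}
+\epsilon_\Sigma\tr(\Sigma_\rho M_G).
\label{eq:target}
\end{equation}
The probabilistic core of \eqref{eq:target} is imported from \citet{casado}. They show that the
Cram\'er transform of the loss, evaluated at the generalization gap, is dominated by an
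exponential variable. They then bound its exponential moment, pass to the Cram\'er transform of
the posterior, and invert that transform by a lemma of convex analysis. This gives a bound valid
for all values of a Chernoff parameter, which is optimized at the end.

None of these steps is needed for \eqref{eq:target}. Taking the positive part of the gap removes
the first obstacle, and dividing by the standard deviation removes the second. The square of the
resulting variable has an exponential moment that is bounded in one line, equation
\eqref{eq:key} below. The Cauchy--Schwarz inequality then restores the scale.

\paragraph{Related work}
The closest argument is that of \citet{hellstrom}. For losses that are sub-Gaussian on both
sides with a common variance proxy, they bound an exponential moment of the squared gap by
$\sqrt n$, using \citet[Theorem~2.6]{wainwright}. Our argument is a one-sided, standardized
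version of theirs. Integrating an exponential bound against a Gaussian is the method of
mixtures \citep{pena}, used in PAC-Bayes theory by \citet{kuzborskij} and \citet{chugg}. Their
Gaussian mixtures use exponential bounds for both signs of the parameter.

The lower-tail estimate for Gaussian quadratic forms is classical; see \citet{laurent} for the
centered case and \citet{chen} for general convex functions. Our proof of the theorem of
\citet{casado} keeps their change of measure but replaces the Cram\'er transform by a $p$-value,
to which we apply the standard calibrator $u\mapsto\kappa u^{\kappa-1}$ \citep{vovk}. The idea of
lifting an arbitrary single-hypothesis bound to randomized predictors appears in
\citet{blanchard}. Other PAC-Bayes bounds for linear control are given by \citet{antunes} and
\citet{luo}. None of our proofs relies on a result from these works.

\paragraph{Contributions.}
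(i) We give a self-contained proof of \eqref{eq:target}, and of the randomized Gaussian
certificate behind it, that bypasses PAC-Bayes-Chernoff theory. It consists of
Lemma~\ref{lem:com} and Sections~\ref{sec:gauss} and~\ref{sec:mean}.
(ii) The proof replaces $n$ by $1+\sqrt n/2$ inside the logarithm, an improvement for every
$n\ge2$.
(iii) Independently, Section~\ref{sec:free} proves the PAC-Bayes-Chernoff theorem with no convex
analysis, which covers the remaining certificates of \citet{herceg}.
Lemma~\ref{lem:com} is standard, and Lemma~\ref{lem:cgf} and the algebra of
Section~\ref{sec:mean} are shortened forms of computations in \citet{herceg}. The change of
method lies in the proofs of Theorem~\ref{thm:random} and Proposition~\ref{prop:chernoff}.

\section{Setup and Quadratic Losses}

This section fixes the notation and proves the one general fact that we use.

\subsection{PAC-Bayes}

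Let $S=(w_1,\dots,w_n)$, $n\ge2$, be an i.i.d.\ sample from a law $\mathcal D$, with values in
the support of $\mathcal D$. Let $\ell(\alpha,w)\ge0$ be a measurable loss, indexed by
$\alpha\in\Theta\subseteq\R^p$, with finite mean for each $\alpha$. The population risk,
empirical risk and gap are
\[
L(\alpha):=\E_{w\sim\mathcal D}[\ell(\alpha,w)],\qquad
\widehat L_S(\alpha):=\frac1n\sum_{i=1}^n\ell(\alpha,w_i),\qquad
\Delta(\alpha):=L(\alpha)-\widehat L_S(\alpha).
\]
For $\lambda\ge0$, the centered cumulant generating function (CGF) is
\[
\Lambda_\alpha(\lambda):=\log\E_{w\sim\mathcal D}\,e^{\lambda(L(\alpha)-\ell(\alpha,w))}
\in[0,\lambda L(\alpha)].
\]
Fix $\delta\in(0,1)$ and a prior $\pi$ on $\Theta$ that does not depend on $S$. A
\emph{posterior} is any probability measure $\rho\ll\pi$. A bound with an infinite quantity on its
right side is read as vacuous, so we assume $\KL(\rho\|\pi)<\infty$ throughout. We write
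$z_+=\max(z,0)$.

\begin{lemma}[Change of measure \citep{donsker,mcallester}]
\label{lem:com}
Let $F(\alpha,S)\in[0,\infty]$ be measurable, with $\E_S\,e^{F(\alpha,S)}\le c$ for every
$\alpha$. With probability at least $1-\delta$, every posterior satisfies
$\E_\rho[F]\le\KL(\rho\|\pi)+\log(c/\delta)$.
\end{lemma}

\begin{proof}
By Tonelli's theorem and Markov's inequality, $\E_\pi[e^F]\le c/\delta$ with probability at least
$1-\delta$. The density $r=d\rho/d\pi$ is positive $\rho$-almost surely, and Jensen's inequality
gives
\[
\E_\rho[F]-\KL(\rho\|\pi)=\E_\rho\bigl[\log(e^F/r)\bigr]
\le\log\E_\rho[e^F/r]\le\log\E_\pi[e^F].\qedhere
\]
\end{proof}

\subsection{System Level Synthesis}

Consider $\bar x_{t+1}=A\bar x_t+B\bar u_t+\bar w_t$ over a finite horizon, and let $w$ stack the
initial state and the disturbances. Under causal affine feedback the state-input trajectory is an
affine function of $w$, and the achievable functions form an affine space \citep{wang,herceg}. In
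coordinates $\alpha\in\Theta=\R^p$ on this space, the quadratic cost is
\begin{equation}
\begin{gathered}
\ell(\alpha,w)=\|M(\alpha)w+m(\alpha)\|_2^2,\\
M(\alpha)=M_0+\sum_{k=1}^p\alpha_kM_k,\qquad m(\alpha)=m_0+\sum_{k=1}^p\alpha_km_k.
\end{gathered}
\label{eq:loss}
\end{equation}
In Sections~\ref{sec:gauss} and~\ref{sec:mean} we take \eqref{eq:loss} as the definition of the
loss, with arbitrary matrices $M_k$ and vectors $m_k$ of compatible sizes. The dynamics play no
further role.

\section{Distribution-free bounds}
\label{sec:free}

This section is not used in the proof of \eqref{eq:target}. It covers the certificates that
retain the full CGF. The idea is to apply Lemma~\ref{lem:com} to a function in which $\lambda$
does not appear, so that uniformity in $\lambda$ is automatic.

\begin{proposition}[PAC-Bayes-Chernoff bound of \citet{casado}]
\label{prop:chernoff}
With probability at least $1-\delta$, for all posteriors $\rho$ and all $\lambda>0$,
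\[
\E_\rho[L]\le\E_\rho[\widehat L_S]
+\frac{\KL(\rho\|\pi)+\log(n/\delta)}{\lambda(n-1)}
+\frac{\E_\rho[\Lambda_\alpha(\lambda)]}{\lambda}.
\]
\end{proposition}

\begin{proof}
Let $S'$ be an independent copy of $S$, and define
\[
U(\alpha,S):=\Prob_{S'}\bigl(\widehat L_{S'}(\alpha)\le\widehat L_S(\alpha)\bigr),\qquad
F:=\frac{n-1}{n}\log\frac1U .
\]
These are measurable by Tonelli's theorem. Since $U$ is a distribution function evaluated at its
own random variable, $\Prob_S(U\le u)\le u$ for $u\in[0,1]$, with or without atoms. Hence
$\E_S\,e^F\le\int_0^1u^{1/n-1}\,du=n$. For every $\lambda>0$, Markov's inequality in $S'$ gives
\[
U\le\E_{S'}\,e^{n\lambda(\widehat L_S(\alpha)-\widehat L_{S'}(\alpha))}
=e^{n(\Lambda_\alpha(\lambda)-\lambda\Delta(\alpha))},
\]
that is,
$\lambda L(\alpha)\le\lambda\widehat L_S(\alpha)+F/(n-1)+\Lambda_\alpha(\lambda)$.
All four terms are nonnegative. Integrate against $\rho$ and apply Lemma~\ref{lem:com} with
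$c=n$.
\end{proof}

Replacing $\Lambda_\alpha(\lambda)$ by a majorant $\psi(\alpha,\lambda)$ on an interval of
$\lambda$ gives the form quoted as Theorem~2 in \citet{herceg}. Jensen's inequality
$\E_\rho[\Lambda_\alpha(\lambda)]\le\log\E_\rho[e^{\Lambda_\alpha(\lambda)}]$ gives, as in that
paper, its posterior-localized Corollary~3.

\section{Gaussian certificates}
\label{sec:gauss}

Let $\mathcal D=\mathcal N(\mu_w,\Sigma_w)$, where $\Sigma_w\succeq0$ may be singular. The vector
$y=M(\alpha)w+m(\alpha)$ is Gaussian with mean $\mu_y(\alpha)=M(\alpha)\mu_w+m(\alpha)$ and
covariance $\Sigma_y(\alpha)=M(\alpha)\Sigma_wM(\alpha)^\top$. Define the sensitivity and its
posterior average by
\[
\phi(\alpha):=\|\Sigma_y(\alpha)\|_F^2+2\mu_y(\alpha)^\top\Sigma_y(\alpha)\mu_y(\alpha),
\qquad C_\rho:=\E_\rho[\phi].
\]
We need a single integral, obtained by completing the square. For $g\sim\mathcal N(0,1)$,
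\begin{equation}
\E\,e^{ag-bg^2}=\frac{1}{\sqrt{1+2b}}\exp\Bigl(\frac{a^2}{2(1+2b)}\Bigr),
\qquad a\in\R,\quad b>-\tfrac12 .
\label{eq:integral}
\end{equation}

\begin{lemma}[One-sided Gaussian CGF]
\label{lem:cgf}
For every $\alpha$ and every $\lambda\ge0$, we have
$\Lambda_\alpha(\lambda)\le\lambda^2\phi(\alpha)$.
\end{lemma}

\begin{proof}
Use an orthonormal eigenbasis of $\Sigma_y(\alpha)$, with eigenvalues $s_j\ge0$, and let $\nu_j$
be the coordinates of $\mu_y(\alpha)$. Then $y$ has the law of $(\nu_j+\sqrt{s_j}\,g_j)_j$ with
independent standard normal $g_j$. So $L(\alpha)-\ell(\alpha,w)$ has the law of
$\sum_j(s_j-2\nu_j\sqrt{s_j}\,g_j-s_jg_j^2)$, and \eqref{eq:integral} gives
\begin{equation}
\Lambda_\alpha(\lambda)
=\sum_j\Bigl(\lambda s_j-\tfrac12\log(1+2\lambda s_j)
+\frac{2\lambda^2s_j\nu_j^2}{1+2\lambda s_j}\Bigr).
\label{eq:exact}
\end{equation}
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, this is at most
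$\lambda^2\sum_j(s_j^2+2s_j\nu_j^2)=\lambda^2\phi(\alpha)$.
\end{proof}

The same representation shows that the loss has variance $2\phi(\alpha)$, which explains the
normalization in the next proof. Put
\[
c_n:=1+\tfrac12\sqrt n,\qquad\text{so that } c_n<n\text{ for all } n\ge2 .
\]

\begin{theorem}[Randomized certificate]
\label{thm:random}
With probability at least $1-\delta$, every posterior satisfies
\begin{equation}
\E_\rho[L]\le\E_\rho[\widehat L_S]
+2\sqrt{\frac{C_\rho\bigl(\KL(\rho\|\pi)+\log(c_n/\delta)\bigr)}{n-1}} .
\label{eq:random}
\end{equation}
\end{theorem}

\begin{proof}
Write $\Delta(\alpha)=\sqrt{2\phi(\alpha)/n}\;Z$, where $Z=Z(\alpha,S)$. If $\phi(\alpha)=0$, then
$\ell(\alpha,\cdot)$ is constant on the support of $\mathcal D$, so $\Delta(\alpha)=0$ and we take
$Z=0$. Otherwise we use independence and Lemma~\ref{lem:cgf} with
$\lambda=t/\sqrt{2n\phi(\alpha)}$. In both cases $\E_S\,e^{tZ}\le e^{t^2/2}$ for all $t>0$.

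Let $\tau=1-1/n$ and $F=\tau Z_+^2/2$, and let $g\sim\mathcal N(0,1)$ be independent of $S$. For
all real $t$ and $z$ we have $e^{tz_+}\le1+\mathbf 1_{\{t>0\}}e^{tz}$. Therefore
\begin{equation}
\E_S\,e^{F}=\E_g\E_S\,e^{\sqrt\tau\,gZ_+}
\le1+\E_g\bigl[\mathbf 1_{\{g>0\}}e^{\tau g^2/2}\bigr]
=1+\frac{1}{2\sqrt{1-\tau}}=c_n .
\label{eq:key}
\end{equation}
The first equality is \eqref{eq:integral} with $b=0$ and Tonelli's theorem. The second is
\eqref{eq:integral} with $a=0$, $b=-\tau/2$ and the symmetry of $g$.

By the definition of $F$, we have
$L(\alpha)\le\widehat L_S(\alpha)+2\sqrt{\phi(\alpha)F/(n-1)}$ for every $\alpha$. Integrating
against $\rho$ and using Cauchy--Schwarz,
\[
\E_\rho[L]\le\E_\rho[\widehat L_S]+2\sqrt{\frac{C_\rho\,\E_\rho[F]}{n-1}} .
\]
Lemma~\ref{lem:com} with $c=c_n$ finishes the proof.
\end{proof}

Since $2\sqrt{uv}\le u/\lambda+\lambda v$ for all $u,v\ge0$ and $\lambda>0$,
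Theorem~\ref{thm:random} implies the certificate in Corollary~6 of \citet{herceg}, which is
written as an infimum over $\lambda$. Formula \eqref{eq:exact} is the exact transform in
Proposition~5 of that paper, expressed in the eigenbasis. Inserting it in
Proposition~\ref{prop:chernoff} gives the exact Gaussian certificate.

\begin{remark}[Why the positive part is needed]
If $\Sigma_y(\alpha)\ne0$, then $Z^2$ grows like the fourth power of a Gaussian variable, and
$\E_S\,e^{cZ^2}=\infty$ for every $c>0$. So the two-sided argument of \citet{hellstrom} does not
apply. The divergence comes only from samples whose empirical cost is too large, and these cannot
invalidate an upper bound on the risk. Discarding them costs the additive $1$ in \eqref{eq:key}.
\end{remark}

\section{The data-driven certificate for the mean response}
\label{sec:mean}

It remains to pass from the posterior to its mean and to remove the unknown covariance. As in
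\citet[Proposition~8]{herceg}, assume now that $\mu_w=0$ and $m(\alpha)\equiv0$. For a radius
$\epsilon_\Sigma\ge0$, define
\begin{gather*}
\widehat\Sigma_w:=\frac1n\sum_{i=1}^nw_iw_i^\top,\qquad
\mathcal E_\Sigma:=\bigl\{\|\widehat\Sigma_w-\Sigma_w\|_{\rm op}\le\epsilon_\Sigma\bigr\},\\
\widehat C_\rho:=\E_\rho\Bigl[\bigl\|M(\alpha)(\widehat\Sigma_w+\epsilon_\Sigma I)
M(\alpha)^\top\bigr\|_F^2\Bigr],\qquad
(M_G)_{jk}:=\tr(M_j^\top M_k),\quad 1\le j,k\le p .
\end{gather*}
Let $\mathcal E_{\rm PB}$ be the event of Theorem~\ref{thm:random} with $\delta=\delta_{\rm PB}$.

\begin{theorem}[Deterministic certificate from data]
\label{thm:main}
On $\mathcal E_{\rm PB}\cap\mathcal E_\Sigma$, every posterior with finite second moment, mean
$\mu_\rho$ and covariance $\Sigma_\rho$ satisfies
\begin{equation}
L(\mu_\rho)\le\widehat L_S(\mu_\rho)
+2\sqrt{\frac{\widehat C_\rho\bigl(\KL(\rho\|\pi)+\log(c_n/\delta_{\rm PB})\bigr)}{n-1}}
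+\epsilon_\Sigma\tr(\Sigma_\rho M_G).
\label{eq:main}
\end{equation}
If $\Prob(\mathcal E_\Sigma)\ge1-\delta_\Sigma$, this intersection has probability at least
$1-\delta_{\rm PB}-\delta_\Sigma$.
\end{theorem}

\begin{proof}
Let $D=\Sigma_w-\widehat\Sigma_w$, so that $\Delta(\alpha)=\tr(M(\alpha)DM(\alpha)^\top)$. On
$\mathcal E_\Sigma$ we have $-\epsilon_\Sigma I\preceq D\preceq\epsilon_\Sigma I$, and we use each
side once.

The matrix $V=M(\alpha)-M(\mu_\rho)=\sum_{k=1}^p(\alpha-\mu_\rho)_kM_k$ satisfies $\E_\rho[V]=0$
and $\E_\rho\|V\|_F^2=\tr(\Sigma_\rho M_G)$. The cross terms in $\E_\rho[\Delta]$ therefore
vanish, and $D\succeq-\epsilon_\Sigma I$ gives
\begin{equation}
\Delta(\mu_\rho)=\E_\rho[\Delta]-\E_\rho\bigl[\tr(VDV^\top)\bigr]
\le\E_\rho[\Delta]+\epsilon_\Sigma\tr(\Sigma_\rho M_G).
\label{eq:center}
\end{equation}

Next let $X=\Sigma_y(\alpha)$ and
$Y=M(\alpha)(\widehat\Sigma_w+\epsilon_\Sigma I)M(\alpha)^\top$. From
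$D\preceq\epsilon_\Sigma I$ we get $0\preceq X\preceq Y$. A product of two positive semidefinite
matrices has nonnegative trace, so $\|Y\|_F^2-\|X\|_F^2=\tr((Y-X)(Y+X))\ge0$. As
$\mu_y(\alpha)=0$, this gives $C_\rho\le\widehat C_\rho$.

Bounding $\E_\rho[\Delta]$ in \eqref{eq:center} by \eqref{eq:random} now proves \eqref{eq:main}.
The last claim is a union bound.
\end{proof}

Because $c_n<n$, inequality \eqref{eq:main} implies \eqref{eq:target} under the same hypotheses.
As in the original statement, the probability of $\mathcal E_\Sigma$ is an assumption, and any
valid radius may be used. The proof uses $\mathcal E_{\rm PB}$ only through \eqref{eq:random}.
Hence \eqref{eq:target} also holds at every sample in $\mathcal E_\Sigma$ for which the original
randomized certificate, with $n$ in place of $c_n$, holds.

\begin{remark}[Oracle form]
For any disturbance law with finite second moment, and with offsets allowed, $L$ and
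$\widehat L_S$ are quadratic polynomials in $\alpha$. If their quadratic parts are
$\alpha^\top G\alpha$ and $\alpha^\top\widehat G_S\alpha$, the equality in \eqref{eq:center}
becomes $\Delta(\mu_\rho)=\E_\rho[\Delta]+\tr((\widehat G_S-G)\Sigma_\rho)$. This is the identity
behind Proposition~7 of \citet{herceg}. Centering the matrix $M(\alpha)$ directly is what lets the
proof above avoid $G$ and $\widehat G_S$.
\end{remark}

\section{Conclusion}

The data-driven certificate for quadratic closed-loop control follows from one scalar Gaussian
integral, the change-of-measure inequality, Cauchy--Schwarz and a variance decomposition.
Standardizing each gap before changing measure leaves no Chernoff parameter to tune, places the
sensitivity under the posterior, and gives a smaller logarithmic term.

The proof of Theorem~\ref{thm:random} uses the disturbance law only through
$\Lambda_\alpha(\lambda)\le\lambda^2\phi(\alpha)$ when $\phi(\alpha)>0$, so it applies to any loss
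with such a one-sided bound for a positive measurable $\phi$. We claim the improved logarithm
only for bounds of this quadratic type. For a general CGF, Proposition~\ref{prop:chernoff}
recovers the known constant.

\end{document}
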